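# Approximating Facility Location and Production Planning with Several Seasonal Patterns

Claude

*Autonomous unpublished manuscript*

**Metric facility location with concave production and inventory costs has a constant-factor approximation when all customers follow one seasonal pattern, but for arbitrary demands it is as hard as set cover. We ask what happens when every demand is a mixture of $r$ given patterns, with $r$ fixed. Unless P = NP, a constant factor is achievable exactly when $r\le 2$, and for two patterns we obtain the factor 1.853. For more patterns, let the spread $\Delta$ bound the ratio between any two positive weights in a customer's mixture. Assuming P ≠ NP, the best factor achievable in polynomial time for fixed $\Delta$ grows as $\Theta(\log\log\log\log\Delta)$ for three or four patterns, and as $\Theta(\log\log\log\Delta)$ for every fixed $r\ge5$. The lower bounds hold with linear costs and only three and five periods, respectively. For three patterns and unrestricted spread, we also give a polynomial-time $O(\log\log n)$-approximation, where $n$ is the number of customers.**

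**Keywords:** facility location; production planning; seasonal demand; approximation algorithms; hardness of approximation

## 1. INTRODUCTION

Romeijn et al. [18] introduced a model in which a firm opens facilities, assigns each customer to one of them, and plans production and inventory at each facility. They gave a 1.52-approximation when all demand vectors are multiples of one seasonal pattern. For general demands they gave a reduction from set cover, in which every customer has a pattern of its own. Many markets lie between these extremes. For instance, each customer may combine steady demand, a summer peak, and a winter peak in its own proportions. In this article, we determine how approximability depends on the number of patterns being mixed.

The *uncapacitated facility location and production planning* (UFLPP) problem has $m$ facilities, $n$ customers, and $T$ periods. Customer $j$ has demand $d_{jt}$ in period $t$ and total demand $d_j>0$. Opening facility $i$ costs $f_i$. The unit connection costs $c_{ij}$ are distances in a metric space, and locations may coincide. The production and holding cost functions $P_{it}$ and $H_{it}$ are nonnegative and concave on $[0,\infty)$, vanish at zero, and can be evaluated in polynomial time. In particular, setup costs are allowed. The problem is

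$$\text{minimize }\ \sum_i f_iy_i+\sum_{i,t}\big(P_{it}(p_{it})+H_{it}(I_{it})\big)+\sum_{i,j}d_jc_{ij}x_{ij}$$

subject to

$$\sum_i x_{ij}=1,\qquad x_{ij}\le y_i,\qquad I_{i,t-1}+p_{it}=\sum_j d_{jt}x_{ij}+I_{it},\qquad I_{i0}=0,$$

with $x,y$ binary and $p,I$ nonnegative.

An instance has *$r$ patterns* if it comes with a representation

$$d_{jt}=d_j\sum_{k=1}^r\theta_{jk}\sigma^k_t,$$

where each pattern $\sigma^k$ and each weight vector $\theta_j$ is nonnegative and sums to one. It has *spread at most $\Delta$* if $\theta_{jk}\le\Delta\theta_{jk'}$ whenever $\theta_{jk'}>0$. Zero weights are allowed, and neither condition restricts the costs. The seasonal model of [18] is the case $r=1$. Every instance has $T$ patterns, namely the unit vectors, and the spread then compares a customer's largest demand with its smallest positive demand.

Throughout, $r$ is fixed and hidden constants may depend on it. Logarithms in asymptotic bounds are taken to be at least 1, and $\log^{(k)}$ denotes the $k$-fold logarithm. Table 1 lists our results. All of our algorithms and reductions are deterministic.

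**TABLE 1.** Results for a fixed number of patterns. The lower bounds hold for every sufficiently large fixed $\Delta$.

| Patterns | Approximation factor | Running time | NP-hard factor | Theorems |
|---|---|---|---|---|
| $2$ | $1.853$ | polynomial | | 3.3 |
| $3$ | $O(\log\log\min\{n,\log\Delta\})$ | polynomial | | 4.4 |
| $3$ or $4$ | $O(\log^{(4)}\Delta)$ | $2^{(\log\Delta)^{O(1)}}\cdot$ polynomial | $\Omega(\log^{(4)}\Delta)$ | 2.3, 4.7 |
| $\ge5$ | $O(\log^{(3)}\Delta)$ | $2^{(\log\Delta)^{O(1)}}\cdot$ polynomial | $\Omega(\log^{(3)}\Delta)$ | 2.3, 4.8 |

The algorithms in the last two rows are polynomial for fixed $\Delta$ and quasi-polynomial for polynomially bounded $\Delta$.

Every case contains metric uncapacitated facility location, for which the hardness threshold of about 1.463 due to Guha and Khuller [7] has now been attained (see Hajiaghayi et al. [9]). We know of no earlier approximation results specific to several patterns. Two standard methods apply once the concave costs are linearized. The greedy algorithm of Hochbaum [10] gives $O(\log n)$. Rounding by customer type, in the manner of Ravi and Sinha [17], gives $O(\log\log\Delta)$, and this is our starting point in Section 4.

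On the hardness side, Elbassioni et al. [6] recently ruled out constant factors for hitting boxes in $\mathbb R^3$ by given points. Boxes can be encoded with a fixed number of periods, but this encoding makes the spread exponential in the number of distinct coordinates. In our hard instances the spread is a constant, and the metric carries the combinatorial structure.

We build on several known techniques. The digit construction in Section 2 and its union bound adapt ideas of Chen et al. [4] and Pach and Tardos [16] on rectangles. The two-pattern algorithm is that of Jain and Vazirani [11], with the ordered cleanup of Shmoys et al. [20] and cost scaling [3, 15]. The same combination gives 1.853 for priority facility location (see Luo [13]). Our contribution there is that two patterns always induce a suitable order. The repeated sampling in Section 4 is related to quasi-uniform sampling [2, 23] and to the small nets of Aronov et al. [1]. We make it work in arbitrary metrics and combine it with an exact dynamic program.

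Section 2 proves the lower bounds. Section 3 linearizes the costs and treats two patterns. Section 4 gives the algorithms for three or more patterns, and Section 5 concludes.

## 2. HARDNESS OF THE UFLPP PROBLEM WITH THREE OR MORE PATTERNS

Chlebík and Chlebíková [5] proved that, for an absolute constant $C$ and all large $B$, minimum dominating set in graphs of degree at most $B$ is NP-hard to approximate within $\ln B-C\ln\ln B$. Fix a large $B$, and consider graphs $G=(V,E)$ whose closed neighborhoods $N[u]$ have at most $B$ vertices. On these graphs the problem is hard to approximate within $\frac12\ln B$, and its optimum $\gamma$ is at least $|V|/B$.

We first build a set system from $G$, using a constant $D$ to be chosen later. Greedily find a coloring $\chi:V\to\{1,\dots,B^D\}$ in which distinct vertices at distance at most $D$ have different colors. Put

$$S=4B^3,\qquad q=B^D+1,\qquad Q=q^S.$$

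Each vertex $v$ has $B$ *ports*. For every $u\in N[v]$, one port is assigned to $u$ and has *shift* $\chi(u)$. The remaining ports have shift 0.

The $Q$ elements of $\mathbb Z_q^S$ are called *cells*. Initially each cell holds $B$ distinct tokens for each vertex $v$, which we call $v$-tokens. In each round $s=1,\dots,S$ we do the following.

- In each cell $x$ and for each $v$, a permutation matches the $v$-tokens, listed in a fixed order, to the ports of $v$.
- For each $u$, the tokens in $x$ at ports assigned to $u$ form the *group* $(s,x,u)$. It contains one $v$-token for each $v\in N[u]$.
- Each token moves by adding the shift of its port to coordinate $s$ of its cell.

After a round, each cell again holds $B$ $v$-tokens, one having arrived through each port. A token with initial cell $z$ and final cell $y$ begins round $s$ in cell $(y_1,\dots,y_{s-1},z_s,\dots,z_S)$. Hence the tokens of a round-$s$ group have the same *prefix* $(y_1,\dots,y_s)$ and the same *suffix* $(z_s,\dots,z_S)$.

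**Lemma 2.1.** *If a $v$-token has the prefix and suffix of the group $(s,x,u)$, and $\operatorname{dist}_G(u,v)<D$, then it belongs to that group.*

**Proof.** The token begins round $s$ in $x$ and is shifted by $\chi(u)\ne0$. Its port is therefore assigned to some $u'\in N[v]$ with $\chi(u')=\chi(u)$. Since $\operatorname{dist}_G(u,u')\le D$, we have $u'=u$. ■

The $BQ\gamma$ tokens of a minimum dominating set meet every group. For suitable permutations there is a converse.

**Lemma 2.2.** *For fixed $B$ and $D$, the permutations can be chosen in polynomial time so that any set $Z$ of tokens meeting every group yields, in polynomial time, a dominating set of size at most $|Z|/(BQ)+\gamma$.*

**Proof.** Given $Z$, let $\beta_v(s,x)$ be the fraction of the $v$-tokens in cell $x$ at the start of round $s$ that belong to $Z$. Put

$$p_u(s,x)=\prod_{v\in N[u]}(1-\beta_v(s,x)).$$

Call $u$ *bad* if some $Z$ meets all groups of $u$ and satisfies $\sum_{s,x}p_u(s,x)\ge2B^2Q$.

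Choose the permutations independently and uniformly, and reveal them round by round and cell by cell. For fixed $Z$, the group $(s,x,u)$ avoids $Z$ with conditional probability $p_u(s,x)$. Consider the indicator that $Z$ has met all groups of $u$ revealed so far, multiplied by the exponential of the sum of their values $p_u$. This is a supermartingale, because $(1-p)e^p\le1$. Thus a fixed $Z$ makes $u$ bad with probability at most $e^{-2B^2Q}$. At most $B^2Q$ tokens are relevant to $u$, so

$$\Pr[u\text{ is bad}]\le 2^{B^2Q}e^{-2B^2Q}\le\frac1{2B}.$$

Whether $u$ is bad depends on a constant number of permutations. The method of conditional expectations therefore finds permutations with at most $|V|/(2B)$ bad vertices.

Now let $Z$ meet every group. Choose $(s,x)$ uniformly, select each $v$ independently with probability $\beta_v(s,x)$, and then add all undominated vertices. The expected number selected is $|Z|/(BQ)$. A vertex that is not bad is undominated with probability at most $2B^2/S=1/(2B)$. The expected number added is thus at most $|V|/B\le\gamma$. Conditional expectations again remove the randomness. ■

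We now encode the prefix in the demands. With five periods we also encode the suffix in the demands, and with three periods we encode it in the metric.

**Theorem 2.3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $\Delta$, the UFLPP problem with spread at most $\Delta$ is NP-hard to approximate within*

*(i) $c\log^{(4)}\Delta$ when $r=T=3$, and*

*(ii) $c\log^{(3)}\Delta$ when $r=T=5$.*

*This holds with unit opening costs and linear production and holding costs.*

**Proof.** Put $R=5S$. Create a facility of opening cost 1 for each token and a customer for each group. The patterns are the unit vectors. Let $b_{it}$ be the unit production costs, and set every unit holding cost to $\max_{i,t}b_{it}$, so that inventory is never useful. Assigning $j$ to $i$ then costs

$$d_jc_{ij}+\sum_t d_{jt}b_{it}.\tag{1}$$

We will arrange that every term of (1) is at most $1/R$ if token $i$ is in group $j$, and that some term is at least 1 otherwise.

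Let $Y_i\in[0,Q-1]$ be the integer whose base-$q$ digits are $y_1,\dots,y_S$, most significant first. Token $i$ has the prefix of group $j$ exactly when $Y_i$ lies in a certain integer interval $[Y_j^-,Y_j^+]\subseteq[0,Q-1]$. Set

$$b_{i2}=R^{S+1+Y_i},\quad d_{j2}=R^{-S-2-Y_j^+},\qquad b_{i3}=R^{S+1+Q-Y_i},\quad d_{j3}=R^{-S-2-Q+Y_j^-}.$$

The two resulting terms are $R^{Y_i-Y_j^+-1}$ and $R^{Y_j^--Y_i-1}$. Both are at most $1/R$ if the prefixes agree, and one is at least 1 otherwise. Period 1 has $b_{i1}=0$ and receives the rest of the total demand $d_j$, which we specify next.

*Five periods.* Use periods 4 and 5 in the same way to test the suffix, reading the digits in the order $z_S,\dots,z_1$. Place the $v$-tokens at $v$ and the groups of $u$ at $u$, with the metric $\min\{\operatorname{dist}_G,R\}$. Set $D=R$ and $d_j=1/R$. A token in the group is within distance 1 of it. By Lemma 2.1, any other token with the right prefix and suffix is at distance $R$, as required.

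*Three periods.* Join each round-$s$ group to its tokens by edges of length $R^s$, and use shortest-path distances truncated at $R^{S+1}$. Set $D=R^S$, and set $d_j=R^{-s-1}$ for a group $j=(s,x,u)$. Its own tokens satisfy $d_jc_{ij}\le1/R$.

Conversely, suppose that a $v$-token $i$ has the right prefix and $d_jc_{ij}<1$. A path of length less than $R^{s+1}$ joins it to $j$. This path uses only groups of rounds at most $s$, so all of its tokens have the same $(z_s,\dots,z_S)$. It has fewer than $R^s$ edges, and the ends of each edge correspond to equal or adjacent vertices of $G$. Hence $\operatorname{dist}_G(u,v)<D$, and Lemma 2.1 shows that $i$ is in the group.

*The gap.* In either case there are $SQ|V|$ customers, so the optimum is at most

$$BQ\gamma+5SQ|V|/R\le2BQ\gamma.$$

Given any solution, take its open tokens and add one token from each group that is assigned to a token outside it. This set meets every group, and its size is at most the cost of the solution. By Lemma 2.2, an $\alpha$-approximation yields a dominating set of size at most $(2\alpha+1)\gamma$. Achieving $\alpha\le\frac15\ln B$ is therefore NP-hard for large $B$.

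*The spread.* All demands lie in $[R^{-S-2-Q},1]$, so the spread is at most $\Delta_B=R^{S+2+Q}$, where $Q=(B^D+1)^S$. For $D=R$ we have $\log^{(2)}\Delta_B\le B^{O(1)}$. For $D=R^S$ we have $\log^{(3)}\Delta_B\le B^{O(1)}$. Taking the largest $B$ with $\Delta_B\le\Delta$ proves (ii) and (i), respectively. ■

Adding unused patterns extends both bounds to larger $r$. In particular, unless P = NP, no fixed $r\ge3$ admits a constant factor independent of the spread.

## 3. APPROXIMATING THE UFLPP PROBLEM WITH TWO PATTERNS

In the *linear problem*, each facility has an opening cost $f_i$ and a vector $A_i\in\mathbb R^r_{\ge0}$. Serving $j$ from $i$ costs $d_j\kappa_{ij}$, where

$$\kappa_{ij}=c_{ij}+\theta_j\cdot A_i.$$

The following lemma is a multivariate form of a standard linearization [8, 14].

**Lemma 3.1.** *For fixed $r$ and $\epsilon>0$, a UFLPP instance with $r$ patterns can be transformed in polynomial time into a linear instance with the same customers and weights, whose optimum is at most $1+\epsilon$ times the original optimum. Every solution of the linear instance gives a UFLPP solution of no greater cost.*

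**Proof.** Let $g_i(z)$ be the least production and holding cost of meeting the demand $\sum_kz_k\sigma^k$ at facility $i$. Like $P_{it}$ and $H_{it}$, this function is nondecreasing and subadditive, and $g_i(az)\le ag_i(z)$ for $a\ge1$. A *load* is a sum of the vectors $d_j\theta_j$ over a set of customers.

Fix a rational $\eta>0$ with $(1+\eta)^2\le1+\epsilon$. Form a grid whose $k$th coordinate takes the values $0$ and $d_j\theta_{jk}(1+\eta)^h$, for all $j$ and $0\le h\le\lceil\log_{1+\eta}n\rceil$. The grid has polynomial size, and each load $z$ has a grid point $\hat z$ with $z\le\hat z\le(1+\eta)z$.

For each $i$ and $\hat z$, the usual lot-sizing recursion gives an optimal plan in which each period's demand is produced in a single period. Keep this assignment of periods for all $z$ whose support is contained in that of $\hat z$. The cost is then a sum of terms $\varphi(\ell(z))$, where $\varphi$ is a production or holding cost function and $\ell$ is a linear form with nonnegative coefficients.

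A term with $\ell(\hat z)=0$ vanishes for all such $z$. If $p=\ell(\hat z)>0$, take the line through the graph of $\varphi$ at $p$ and $(1+\eta)p$, and multiply it by $1+\eta$. By concavity, the result has nonnegative coefficients and bounds $\varphi$ from above everywhere. Summing these lines gives an upper bound $a+A\cdot z$ on $g_i(z)$ that equals $(1+\eta)g_i(\hat z)$ at $\hat z$.

For $k$ outside the support of $\hat z$, put $A_k=g_i(\xi e_k)/\xi$, where $\xi$ is the least positive number of the form $d_j\theta_{jk'}$ and $e_k$ is the $k$th unit vector. By the properties of $g_i$, the upper bound now holds for every load.

Create a facility at the site of $i$ with opening cost $f_i+a$ and vector $A$. If $z\le\hat z\le(1+\eta)z$, then $a+A\cdot z\le(1+\eta)^2g_i(z)$, which bounds the new optimum. Conversely, by subadditivity, merging the open facilities created from $i$ does not increase the cost. ■

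The costs $\kappa$ need not satisfy the triangle inequality. With two patterns, however, they satisfy it in one direction.

**Lemma 3.2.** *Let $r=2$ and $A_{i'1}+A_{i'2}\le A_{i1}+A_{i2}$. Then, for all customers $j,j'$,*

$$\kappa_{i'j}\le\kappa_{ij}+\kappa_{ij'}+\kappa_{i'j'}.$$

**Proof.** Since $c$ is a metric, it suffices to show that $\theta_j\cdot(A_{i'}-A_i)\le\theta_{j'}\cdot(A_{i'}+A_i)$. Both sides are weighted averages of coordinates, so we need only show

$$A_{i'k}-A_{ik}\le A_{i'k'}+A_{ik'}\qquad\text{for }k,k'\in\{1,2\}.$$

This is clear for $k=k'$. For $k\ne k'$, the hypothesis bounds the left side by $A_{ik'}-A_{i'k'}$. ■

Put $\delta=2.346$. We apply the following algorithm to the linear problem.

---

**Two-Pattern Algorithm**

**Step 1:** Raise the budgets $\alpha_j$ of all unfrozen customers from zero at unit rate. Customer $j$ offers $d_j\max\{\alpha_j-\kappa_{ij},0\}$ to facility $i$. The facility becomes *tight* when its offers total $\delta f_i/3$. Freeze $j$ as soon as $\alpha_j\ge\kappa_{ij}$ for some tight $i$.

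**Step 2:** Scan the tight facilities in nondecreasing order of $A_{i1}+A_{i2}$. Open a facility unless some customer makes positive offers both to it and to a facility already opened.

**Step 3:** While some facility would save more in service cost than it costs to open, open such a facility with the largest ratio of savings to opening cost.

---

**Theorem 3.3.** *The UFLPP problem with two patterns and arbitrary spread has a polynomial-time 1.853-approximation algorithm.*

**Proof.** Let $F^*$ and $C^*$ be the opening and service costs of an optimal solution of the linear instance. If $F^*=0$, replace it by an arbitrarily small positive number. No facility receives more than $\delta f_i/3$ in offers, so $\sum_jd_j\alpha_j\le\delta F^*/3+C^*$.

After Step 2, each customer makes a positive offer to at most one open facility. If it makes such an offer to $i$, then $d_j\kappa_{ij}$ plus the offer equals $d_j\alpha_j$.

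Otherwise, let $i$ be the facility that froze $j$, so that $\kappa_{ij}\le\alpha_j$. If $i$ is closed, some $j'$ makes positive offers to $i$ and to an open facility $i'$ scanned earlier. Customer $j'$ froze no later than the time $i$ became tight, so $\alpha_{j'}\le\alpha_j$. Lemma 3.2 gives $\kappa_{i'j}\le3\alpha_j$. The opening and service costs after Step 2 therefore satisfy

$$\delta F_0+C_0\le3\sum_jd_j\alpha_j\le\delta F^*+3C^*.\tag{2}$$

The analysis of Step 3 follows [3, 15]. We include it to show that it needs no triangle inequality. Define the concave function

$$\Psi(C)=\begin{cases}C&\text{if }C\le C^*+F^*,\\ C^*+F^*+F^*\ln\frac{C-C^*}{F^*}&\text{otherwise.}\end{cases}$$

When the service cost is $C$, the savings of the optimal facilities sum to at least $C-C^*$. The chosen ratio is thus at least $\max\{1,(C-C^*)/F^*\}=1/\Psi'(C)$. It follows that the opening cost plus $\Psi(C)$ never increases.

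At termination $C\le C^*+F^*$, so the final cost is at most $F_0+\Psi(C_0)$. Bounding $\Psi$ by its tangent at $C^*+\delta F^*$ and using (2), we obtain

$$F_0+\Psi(C_0)\le F_0+\frac{C_0}\delta+F^*\ln\delta+\Big(1-\frac1\delta\Big)C^*\le(1+\ln\delta)F^*+\Big(1+\frac2\delta\Big)C^*.$$

Both coefficients are below 1.8528. Lemma 3.1 with $\epsilon=10^{-4}$ completes the proof. ■

## 4. APPROXIMATING THE UFLPP PROBLEM WITH THREE OR MORE PATTERNS

We first put the linear problem in a convenient form, losing only a constant factor. Split the customers into at most $r2^r$ classes according to the support of $\theta_j$ and the index of its largest entry, and solve each class separately.

Within a class, number the patterns $0,\dots,r-1$ so that pattern 0 has the largest weight. Call $A_{i1},\dots,A_{i,r-1}$ the *keys* of facility $i$, and round positive keys up to powers of two. Let $w_{jk}$ be $\theta_{jk}/\theta_{j0}$ rounded up to a power of two. For a pattern outside the support, set $A_{ik}=0$ and $w_{jk}=1$ instead. Put

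$$L=\lceil\log_2\Delta\rceil,\qquad\Lambda=(L+1)^{r-1}.$$

Then $2^{-L}\le w_{jk}\le1$, and there are at most $\Lambda$ distinct vectors $w_j$.

Let $\epsilon_0=\max_j\min_i(f_i+d_j\kappa_{ij})/\sum_jd_j$. The numerator is a lower bound on the optimum. If it is zero, a solution of cost zero is immediate, so assume that $\epsilon_0>0$. Attach each facility to its site by a private edge of length

$$a_i=\epsilon_0+\max\Big\{A_{i0},\ 2^{-L}\max_{k\ge1}A_{ik}\Big\}.$$

Write $\operatorname{dist}$ for the resulting metric, and define

$$\pi(i,j)=\max\Big\{\operatorname{dist}(i,j),\ \max_{k\ge1}w_{jk}A_{ik}\Big\}.$$

Since $\theta_{j0}\ge1/r$, we have $\kappa_{ij}/r\le\pi(i,j)\le4r\kappa_{ij}+\epsilon_0$. It therefore suffices to approximate the problem with unit service costs $\pi$, whose optimum we denote by OPT. We write $\pi(O,j)=\min_{i\in O}\pi(i,j)$ and $f(O)=\sum_{i\in O}f_i$.

A *copy* of a facility has the same site, opening cost, and keys, and its own private edge of the same length. Opening a copy means opening its facility. Distinct facilities or copies $u,v$ satisfy

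$$A_{uk}\le2^L\operatorname{dist}(u,v)\qquad\text{for every key }k.\tag{3}$$

A *scale* is a number $2^h$ with $h\in\mathbb Z$. Only polynomially many scales will be relevant.

We describe some steps using independent coin flips. In each of them, we bound the expectation of a sum of costs, each incurred when the number of heads in a specified set of coins lies in a specified range. The conditional expectations of such a sum are computable in polynomial time, so all of these steps can be made deterministic.

### 4.1. Multifold Solutions

A *$\lambda$-fold solution* consists of a set $O$ of open facilities and a set $X$ of copies. Let $R_j$ be the smaller of $\pi(O,j)$ and the $\lambda$th smallest value of $\pi(v,j)$ over $v\in X$, where an undefined quantity is infinite. The *value* of the solution is

$$f(O)+\frac{f(X)}\lambda+\sum_jd_jR_j.$$

Opening $O\cup X$ gives an ordinary solution costing at most $\lambda$ times the value. Our goal is to make $\lambda$ small while keeping the value $O(\mathrm{OPT})$. The first step uses filtering and clustering as in [17, 21].

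**Lemma 4.1.** *Let $N=\min\{n,\Lambda\}$ and $\lambda=\lceil4\ln(2N)\rceil$. A $\lambda$-fold solution of value $O(\mathrm{OPT})$ can be found in polynomial time.*

**Proof.** Let $(x,y)$ be an optimal solution of the standard linear programming relaxation. Put $\rho_j=2\sum_i\pi(i,j)x_{ij}$ and $B_j=\{i:\pi(i,j)\le\rho_j\}$, so that $\sum_{i\in B_j}y_i\ge1/2$.

Scan the customers in nondecreasing order of $\rho_j$. Keep $j$ if $B_j$ is disjoint from the sets of all previously kept customers with the same vector $w_j$. Every $j$ then has a kept $j'$ with $w_{j'}=w_j$, $\rho_{j'}\le\rho_j$, and $B_{j'}\cap B_j\ne\emptyset$. Thus $\pi(i,j)\le3\rho_j$ for all $i\in B_{j'}$. Each facility lies in at most $N$ kept sets.

For each $i$, make $4\lambda$ trials, each of which puts a copy of $i$ into $X$ with probability $y_i$. By a Chernoff bound, a kept set receives fewer than $\lambda$ copies with probability at most $e^{-\lambda/4}\le1/N$. In that case put its cheapest facility into $O$, at cost at most $2\sum_{i\in B_j}f_iy_i$. Then $R_j\le3\rho_j$ for all $j$, and the expectation of $f(O)+f(X)/\lambda$ is at most $6\sum_if_iy_i$. ■

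From now on, $(O,X)$ denotes a $\lambda$-fold solution of finite value. If $\lambda=1$ or $|X|<\lambda$, it already gives an ordinary solution costing at most its value, and we stop. So assume that $2\le\lambda\le|X|$, and put $h=\lceil\lambda/6\rceil$.

**Lemma 4.2.** *Suppose that each $v\in X$ owns at most $D$ subsets of $X$, called witnesses, each with at least $h$ members. Let $O'$ be a set of facilities. Suppose that, for each $j$, either $\pi(O',j)\le R'_j$, or there is a witness whose owner and members all satisfy $\pi(\cdot,j)\le R'_j$. Then we can find in polynomial time a $\lambda'$-fold solution with $\lambda'=O(\log(D\lambda))$ and value*

$$O\Big(f(O')+f(X)/\lambda+\sum_jd_jR'_j\Big).$$

**Proof.** Let $\lambda'=\lceil4\ln(2D\lambda)\rceil$. If $h\le2\lambda'$, return $(O',X)$ as an $h$-fold solution. Otherwise, retain each copy with probability $2\lambda'/h$. If a witness retains fewer than $\lambda'$ members, open its owner. Each witness fails in this way with probability at most $e^{-\lambda'/4}\le1/(D\lambda)$.

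The owners opened have expected cost at most $f(X)/\lambda$. The expected cost of the retained copies, divided by $\lambda'$, is at most $12f(X)/\lambda$. Each $j$ now has an open facility or $\lambda'$ retained copies within cost $R'_j$. ■

### 4.2. Lifetimes and a Polynomial-Time Algorithm for Three Patterns

For $u,v\in X$, say that $u$ *replaces* $v$ at scale $s$ if

$$\operatorname{dist}(u,v)\le s\qquad\text{and}\qquad A_{uk}\le\max\{A_{vk},s\}\ \text{ for every key }k.$$

In particular, $v$ replaces itself. The *lifetime* $\tau_v$ is the least scale at which at least $\lambda$ copies replace $v$. The copy $v$ is *alive* at the scales $s<\tau_v$. Put $M=\min\{|X|,\lambda\Lambda\}$. We claim that

$$\text{a set of copies alive at scale }s\text{ with diameter at most }s\text{ has at most }M\text{ members.}\tag{4}$$

Indeed, if the set has at least two members, then by (3) the vector $(\max\{A_{vk},s\})_k$ takes at most $\Lambda$ values on it. Members with the same vector replace each other, so each vector occurs fewer than $\lambda$ times.

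We use two main kinds of witnesses. The *terminal witness* of $v$ consists of $\lambda$ copies that replace $v$ at scale $\tau_v$. Since $w_{jk}\le1$, each of its members $u$ satisfies

$$\pi(u,j)\le\pi(v,j)+\tau_v\qquad\text{for all }j.\tag{5}$$

For a scale $t$ and a key $k$, the *candidates* for $(v,t,k)$ are the copies within distance $2t$ of $v$ that are no larger than $v$ in every key other than $k$. If there are at least $h$ candidates, let $U(v,t,k)$ consist of $h$ of them with the smallest key $k$. Suppose that $t\le s$ and that $h$ candidates, including $v$, satisfy $\pi(\cdot,j)\le s$. Then

$$\pi(u,j)\le3s\qquad\text{for all }u\in U(v,t,k).\tag{6}$$

To see this, note that $\operatorname{dist}(u,j)\le2t+s$. Key $k$ of $u$ is at most that of one of these $h$ candidates, and its other keys are at most those of $v$.

The difficulty is that $v$ may need such witnesses at many scales. The next lemma limits their number. It plays the role that heavy-path decomposition [22] plays in trees, but it holds in any metric and its bound depends only on $M$.

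**Lemma 4.3.** *In polynomial time, each copy can be marked at no more than $\mu=3\lceil\log_{3/2}(2M+1)\rceil$ scales so that the following holds. If $u,v$ are alive at scale $4s$ and $s<\operatorname{dist}(u,v)\le2s$, then at least one of them is marked at scale $s$.*

**Proof.** Consider the scales between half the smallest distance and the largest distance in $X$. Split them into three sequences of ratio 8, and process each sequence separately in decreasing order. A copy that has received $b$ marks in the current sequence has *excess* $(3/2)^b-1$. At scale $s$, simultaneously mark every $v$ that is alive at $4s$ and whose ball of radius $s/2$ has total excess at most $M$.

We claim that, just before $s$ is processed, every set of diameter at most $4s$ has total excess at most $2M$. This holds initially. For the next scale $s/8$, we must check each set $Z$ of diameter at most $s/2$. If no member of $Z$ is marked at $s$, its excess is unchanged. Otherwise $Z$ lies in the ball around a marked copy, so its old excess is at most $M$. A mark changes an excess $x$ to $3x/2+1/2$, and by (4) at most $M$ members of $Z$ are marked. The new excess is thus at most $3M/2+M/2$, which proves the claim.

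Applied to single copies, this bound gives $(3/2)^b\le2M+1$ after every step. Finally, suppose that $u,v$ are as in the statement and neither is marked at $s$. Their balls of radius $s/2$ are disjoint, and each had excess more than $M$. The union of these balls has diameter at most $3s$, contradicting the claim. ■

**Theorem 4.4.** *The UFLPP problem with three patterns has an $O(\log\log\min\{n,\log\Delta\})$-approximation algorithm whose running time is polynomial in the input size, with no restriction on $\Delta$.*

**Proof.** Start from Lemma 4.1. Keeping only the $\lambda$ best copies for each customer, we may assume that $|X|\le\lambda n$, so $M\le\lambda N$. There are two keys. Give each $v$ the following witnesses, when they exist:

- its terminal witness;
- the $h$ copies nearest to $v$ among those that are no larger than $v$ in both keys;
- $U(v,t,1)$ and $U(v,t,2)$, for every scale $t$ at which $v$ is marked.

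Consider a customer with $\pi(O,j)>R_j$. Let $s$ be the scale with $R_j\le s<2R_j$, and let $Z$ consist of $\lambda$ copies with $\pi(\cdot,j)\le s$. If some $v\in Z$ has $\tau_v\le4s$, then by (5) its terminal witness is within cost $5s$ of $j$.

Otherwise, we label each pair of members of $Z$. If $u$ is no larger than $v$ in both keys, the label is $(v,0)$. If the keys are incomparable, let $t\le s$ be the scale with $t<\operatorname{dist}(u,v)\le2t$. By Lemma 4.3 one of the two copies, say $v$, is marked at $t$. The label is then $(v,k)$, where $k$ is the key in which $u$ is larger.

There are $\binom\lambda2$ pairs and $3\lambda$ labels, so some label $(v,k)$ occurs at least $(\lambda-1)/6$ times. These pairs contain at least $(\lambda+5)/6\ge h$ copies, counting $v$. If $k=0$, the second witness of $v$ lies within distance $2s$ of $v$, and hence within cost $3s$ of $j$. If $k\ne0$, apply (6) with the largest scale $t$ among these pairs.

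Lemma 4.2 now applies with $O'=O$, $R'_j=10R_j$, and $D=2+2\mu$. It gives a $\lambda'$-fold solution of value $O(\mathrm{OPT})$ with $\lambda'=O(\log(\lambda\mu))=O(\log\log N)$. Opening all of its copies proves the theorem. ■

### 4.3. Algorithms Matching the Lower Bounds

To improve on Theorem 4.4, we treat separately the scales that are far below a copy's lifetime. At these scales the instance can be cut into small pieces and solved by dynamic programming. Put

$$\eta=\frac1{\lambda\mu},\qquad I=\Big\lceil\frac{\log_2(2M)}\eta\Big\rceil.$$

Let $K$ be the least power of two with $K\ge20(I+1)$, and let $W=K^2$. Then $W\ge\lambda$ and

$$\log W=O(\log\lambda+\log\log L).\tag{7}$$

For an integer $\ell$, let $X_\ell$ be the set of copies alive at scale $K^{\ell+1}$. We cut these sets by region growing [12]. The marks ensure that each copy is charged for only a few values of $\ell$.

**Lemma 4.5.** *Each $X_\ell$ can be partitioned in polynomial time into a set $Y_\ell$ and clusters such that*

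*(i) each cluster has diameter at most $K^{\ell+1}/2$ and at most $M$ members;*

*(ii) distinct clusters of $X_\ell$ are more than $5K^\ell$ apart; and*

*(iii) $\sum_\ell f(Y_\ell)\le2f(X)/\lambda$.*

**Proof.** Put $t=K^\ell$. Call $v\in X_\ell$ *exposed* if it is marked at some scale in $[t,Kt/4]$. These ranges are disjoint for different $\ell$, so each copy is exposed for at most $\mu$ values of $\ell$. By Lemma 4.3, the distance between two unexposed members of $X_\ell$ is at most $t$ or more than $Kt/2$.

For $b=1,\dots,I$, *shell* $b$ around a center $v$ consists of the remaining copies whose distance from $v$ lies in $(5bt,5(b+1)t]$. All shells lie within distance $Kt/4$ of $v$. To *cut* at a shell, we put it into $Y_\ell$, make the remaining copies within distance $5bt$ a cluster, and remove both sets. Any sequence of cuts satisfies (ii), and it satisfies (i) by (4).

First take as centers a maximal set of unexposed copies with pairwise distances more than $t$. Their balls of radius $Kt/4$ are disjoint, and their shells contain only exposed copies. Cut at the cheapest shell around each center. This removes all unexposed copies, and the shells cost at most $1/I\le\eta$ times the total cost of the exposed copies.

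Next, repeatedly take a most expensive remaining copy $v$ as the center. Some shell costs at most $\eta$ times the remaining copies inside it. Otherwise the remaining copies within distance $Kt/4$ would cost more than $(1+\eta)^If_v\ge Mf_v$, contradicting (4). Cut at that shell.

Thus $f(Y_\ell)$ is at most $2\eta$ times the cost of the exposed copies. Summing over $\ell$ gives (iii). ■

**Lemma 4.6.** *Suppose that $\lambda=O(\log\Lambda)$ and that $(O,X)$ has value $O(\mathrm{OPT})$. In time $2^{(\log\Delta)^{O(1)}}$ times a polynomial, we can find a set $O'$ of facilities and scales $s_j$ with*

$$f(O')+\sum_jd_js_j=O(\mathrm{OPT}),$$

*such that, for every customer $j$, either*

*(a) $\pi(O',j)\le4s_j$, or*

*(b) there is a set $Z_j\subseteq X$ of $\lambda$ copies $v$ with $\pi(v,j)\le s_j$ and $\tau_v\le Ws_j$.*

**Proof.** Call a pair $(j,s)$ of a customer and a scale *isolated* if some $v\in X$ has $\pi(v,j)\le s$ and $\tau_v>Ws$. Fix one such $v$ as its *anchor*. There are polynomially many isolated pairs. The *level* of the pair is the integer $\ell$ with $K^{\ell-1}<s\le K^\ell$, so its anchor belongs to $X_\ell$.

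Open $O$, and open $Y_\ell$ for each level that occurs. Discard each pair whose anchor lies in the set $Y_\ell$ of its level, since it now has an open facility within cost $s$. We handle the remaining pairs of even and of odd level separately. Fix one parity.

*Nested partitions.* We build partitions $\mathcal P_\ell$ of the set consisting of all facilities and all members of $X$, starting with singletons below the lowest level. To obtain $\mathcal P_\ell$ from $\mathcal P_{\ell-2}$, take each cluster of $X_\ell$ and merge all parts that have a point within distance $2K^\ell$ of it.

We check inductively that the parts of $\mathcal P_\ell$ have diameter at most $K^{\ell+1}$. The parts of $\mathcal P_{\ell-2}$ have diameter at most $K^{\ell-1}$. By Lemma 4.5(ii), none of them is within distance $2K^\ell$ of two clusters. Each merged part therefore contains exactly one cluster of $X_\ell$ and has diameter at most $K^{\ell+1}/2+6K^\ell\le K^{\ell+1}$.

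The *summary* of a point $u$ at level $\ell$ is the vector $(\max\{A_{uk},K^{\ell+1}\})_k$. By (3), at most $\Lambda$ summaries occur in any part of $\mathcal P_\ell$. The summary at level $\ell-2$ determines the summary at level $\ell$.

*An auxiliary problem.* Let $(j,s)$ have level $\ell$ and anchor $v$. Say that $u$ *covers* this pair if $w_{jk}A_{uk}\le s$ for every key $k$, and the part of $\mathcal P_{\ell-2}$ containing $u$ has a point within distance $2s$ of $v$. Since $K^{\ell-1}<s$,

$$\pi(u,j)\le s\ \Longrightarrow\ u\text{ covers }(j,s)\ \Longrightarrow\ \pi(u,j)\le4s.\tag{8}$$

The auxiliary problem is to open facilities and copies so as to minimize their cost plus a penalty of $d_js$ for each uncovered pair. By (8), an optimal facility set $O^*$ leaves $(j,s)$ uncovered only if $s<\pi(O^*,j)$. These scales sum to at most $2\pi(O^*,j)$, so the auxiliary optimum is at most $2\,\mathrm{OPT}$.

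*The dynamic program.* Every point that covers a level-$\ell$ pair lies in the same part of $\mathcal P_\ell$ as the anchor. Moreover, since $w_{jk}K^{\ell-1}<s$, whether $u$ covers the pair depends only on the part and summary of $u$ at level $\ell-2$ and on the triple $(v,s,w_j)$. Each part of $\mathcal P_\ell$ has at most $M\Lambda\log_2K$ such triples.

For each part $\Gamma\in\mathcal P_\ell$ and each set $\Sigma$ of summaries, consider the subsets of $\Gamma$ whose set of summaries is exactly $\Sigma$. We store the minimum, over these subsets, of the opening cost plus the penalties of the uncovered pairs of level at most $\ell$ anchored in $\Gamma$.

To compute this table, combine the tables of the parts of $\mathcal P_{\ell-2}$ inside $\Gamma$ one at a time. The intermediate state consists of the set of summaries and the set of covered triples obtained so far. At the end, add the penalties of the pairs whose triples are uncovered. Different parts of the last partition are independent. This solves the auxiliary problem exactly, in time $2^{O(M\Lambda\log K)}=2^{(\log\Delta)^{O(1)}}$ times a polynomial.

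*The scales $s_j$.* Let $O'$ consist of everything opened above, including the solutions for both parities. By Lemma 4.5(iii), $f(O')=O(\mathrm{OPT})$. Let $s_j$ be the least scale $s\ge R_j$ such that $\pi(O',j)\le4s$ or $(j,s)$ is not isolated.

If (a) fails, then $\pi(O,j)>R_j$, so $X$ has $\lambda$ copies within cost $s_j$ of $j$. They satisfy (b) because $(j,s_j)$ is not isolated. Finally, either $s_j<2R_j$, or $(j,s_j/2)$ is isolated and $\pi(O',j)>2s_j$. In the latter case this pair was not discarded, and by (8) it paid the penalty $d_js_j/2$. Hence

$$\sum_jd_js_j\le2\sum_jd_jR_j+8\,\mathrm{OPT}.\qquad■$$

After this step each copy is needed at only $\log_2W$ scales below its lifetime. With at most four patterns, three witnesses per scale suffice. The reason is a majority argument on three keys, familiar from Schnyder's work on order dimension [19].

**Theorem 4.7.** *The UFLPP problem with at most four patterns and spread at most $\Delta$ has an $O(\log^{(4)}\Delta)$-approximation algorithm running in time $2^{(\log\Delta)^{O(1)}}$ times a polynomial.*

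**Proof.** We may assume that $r=4$, so there are three keys. Take a $\lambda$-fold solution of value $O(\mathrm{OPT})$ with $\lambda=O(\log\Lambda)$, and apply Lemma 4.6. Give each $v$ its terminal witness and all existing sets $U(v,s,k)$ with $\tau_v/W\le s<\tau_v$ and $k\in\{1,2,3\}$.

Consider a customer in case (b). If some $v\in Z_j$ has $\tau_v\le s_j$, then by (5) its terminal witness is within cost $2s_j$ of $j$. Otherwise $\tau_v/W\le s_j<\tau_v$ for all $v\in Z_j$. In each pair of members of $Z_j$, one copy $v$ is at least as large as the other in two of the three keys. Label the pair $(v,k)$, where $k$ is the remaining key.

Some label $(v,k)$ occurs at least $(\lambda-1)/6$ times. Since $Z_j$ has diameter at most $2s_j$, it contains at least $h$ candidates for $(v,s_j,k)$, including $v$. By (6), the witness $U(v,s_j,k)$ is within cost $3s_j$ of $j$.

Lemma 4.2 applies with $R'_j=4s_j$ and $D=1+3\log_2W$. By (7), it gives a $\lambda'$-fold solution of value $O(\mathrm{OPT})$ with

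$$\lambda'=O(\log\lambda+\log^{(3)}L).$$

Lemma 4.1 provides a starting solution with $\lambda=O(\log L)$. One application of the above gives $\lambda=O(\log\log L)$. A second, with lifetimes and marks recomputed, gives $\lambda=O(\log^{(3)}L)=O(\log^{(4)}\Delta)$. We then open all remaining copies. ■

With more patterns the majority argument is unavailable, and we use terminal witnesses alone.

**Theorem 4.8.** *For every fixed $r$, the UFLPP problem with $r$ patterns and spread at most $\Delta$ has an $O(\log^{(3)}\Delta)$-approximation algorithm running in time $2^{(\log\Delta)^{O(1)}}$ times a polynomial.*

**Proof.** Apply Lemmas 4.1 and 4.6, and open $O'$. Sample each copy in $X$ with probability $\min\{1,\lceil\ln W\rceil/\lambda\}$, and open the sample. Any fixed set of $\lambda$ copies is missed with probability at most $1/W\le1/\lambda$. Also open each copy whose terminal witness is missed. The expected opening cost is at most $f(O')+O(\log W)f(X)/\lambda$.

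A customer in case (a) pays at most $4s_j$ per unit. In case (b), it pays at most $s_j$ unless $Z_j$ is missed. Even then, for any $v\in Z_j$, either $v$ or a member of its terminal witness is open. By (5), the customer then pays at most $(W+1)s_j$. Its expected unit cost is therefore at most $2s_j$.

The total expected cost is $O(\log W)\,\mathrm{OPT}$. By (7), $\log W=O(\log\log L)=O(\log^{(3)}\Delta)$. ■

## 5. SUMMARY AND CONCLUDING REMARKS

We have classified the UFLPP problem by the number of seasonal patterns in its demands. Two patterns admit a constant factor, because they induce an order on production plans along which the triangle inequality holds. Three patterns rule out every constant factor unless P = NP, even with three periods and linear costs. For fixed spread, we determined the best factor up to constants depending on $r$. Its order of growth changes only twice, at three patterns and at five. These factors grow very slowly, and our lower bounds take effect only at very large spread.

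Several questions remain. The best factor for two patterns lies between about 1.463 and 1.853, and we do not know whether a second pattern makes the problem strictly harder. We also do not know whether the guarantees of Theorems 4.7 and 4.8 can be achieved in polynomial time when the spread is polynomially bounded. Finally, our constants grow exponentially with $r$, and the correct dependence on $r$ is open.
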